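# Self-training Finds the Best Linear Classifier Only under Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training with pseudolabels and weight normalization is known to reach the optimal classifier for the mixture $x=y\mu+z$ when the noise $z$ is rotationally symmetric. We ask for which other noise distributions it can reach the best linear classifier. For symmetric sub-exponential noise with an arbitrarily small Gaussian component, we prove a dichotomy: either the noise is rotationally symmetric, or for almost every $\mu$ every stationary point of self-training is suboptimal. This holds at every temperature for the exponential loss, for the logistic loss if the noise has unimodal marginals, and for all integrable convex losses and entropy minimization if the noise is log-concave. Changing the norm used for weight normalization adds only the elliptical distributions. We also prove a dimension-free version. For well-conditioned log-concave noise at distance $\alpha$ from rotational symmetry, there is a mean for which every stationary point has excess error $\tilde\Omega(\alpha^2)$, and the exponent $2$ is optimal.

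## 1 Introduction

Self-training updates a classifier by fitting the labels that the classifier itself assigns to unlabeled data. For linear models, this moves the decision boundary toward regions that contain few points. It works to the extent that a boundary with few points near it is also a boundary that makes few mistakes.

Frei, Zou, Chen and Gu (2021) proved that this principle is exactly right in a broad class of mixture models. They take $x=y\mu+z$ with $y\in\{\pm1\}$, where the noise $z$ is rotationally symmetric and unimodal and satisfies concentration and anti-concentration conditions. Started from a pseudolabeler with small constant error, weight-normalized self-training then comes within any $\varepsilon$ of the optimal error.

The concentration and anti-concentration conditions hold for every isotropic log-concave law. Rotational symmetry is much more restrictive, so we ask:

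> *For which noise distributions can self-training reach the best linear classifier?*

Without the symmetry, the best classifier moves away from the direction of $\mu$, and so do the stationary points of self-training. These two displacements could coincide for a suitable combination of noise, loss and normalization. They do coincide for elliptical noise if the weights are normalized in the matching norm. We show that, under the conditions stated below, this is the only case.

We prove three things.

1. If the noise is not rotationally symmetric, then for almost every $\mu$ no optimal linear classifier is a stationary point of self-training. If the noise is not elliptical, the same is true for every weight normalization.
2. For such $\mu$, the stochastic algorithm with a small step size spends a vanishing fraction of its iterations near the optimal error. This holds for every batch size and every initial pseudolabeler, including an optimal one.
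3. For well-conditioned log-concave noise, the worst-case excess error of the best stationary point lies between $\tilde\Omega(\alpha^2)$ and $O(\alpha^{1/3})$, where $\alpha$ measures the distance from rotational symmetry. The constants do not depend on the dimension.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the dichotomy and Section 4 its quantitative form. Section 5 derives the main theorems from four lemmas, and Section 6 lists open questions. The appendices prove the lemmas and the remaining statements.

**Notation.** Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. "Almost every" refers to Lebesgue measure. We write $f*g$ for convolution on $\mathbb R$ and $\hat f$ for the Fourier transform. An even density is *unimodal* if it is nonincreasing on $[0,\infty)$. A random vector with covariance $\Sigma\succ0$ is *elliptical* if $\Sigma^{-1/2}z$ is rotationally symmetric. We abbreviate positive semidefinite to PSD. The symbol $\tilde\Omega$ hides a logarithmic factor.

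## 2 Related Work

Guarantees for linear self-training mostly rely on Gaussian structure (Oymak and Gulcu, 2020; Kumar et al., 2020; Chen et al., 2020; Takahashi, 2022). Frei et al. (2021), the closest work to ours, replace it with rotational symmetry. Wei et al. (2021) bound the error of self-training with consistency regularization under an expansion assumption. These papers give sufficient conditions for success or analyze particular models. We know of no earlier characterization of the noise distributions for which self-training is optimal.

It is well known that unlabeled data can hurt (Cozman and Cohen, 2006) and that hard assignments bias the estimated parameters of a mixture (Bryant and Williamson, 1978; Serov et al., 2026). Biased parameters need not give a biased decision boundary, as the spherical Gaussian mixture shows. Krijthe and Loog (2018) rule out guaranteed improvement of a decreasing surrogate loss when the missing labels are adversarial. Our labels come from a fixed model, and we measure classification error. Ben-David et al. (2009) and Pavlidis et al. (2016) study how to find low-density hyperplanes, whereas we ask when such hyperplanes classify optimally.

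The geometry we use is classical. The optimal linear error is the halfspace depth of $\mu$ with respect to the noise. By an observation going back to Dupin, $\mu$ is the centroid of the noise on any minimizing hyperplane; see Nagy et al. (2019). Eaton (1986) characterized rotational symmetry through conditional means, and Meyer and Reisner (1991b) characterized elliptical log-concave measures by the location of these centroids. The last step of our proof of Theorem 3.6 is a version of Eaton's argument. What is new is that optimality of self-training forces the centroids to be collinear. For the logistic loss we show this with a multiplier inequality in the spirit of positive commutator estimates (Kato, 1991).

Lemma B.1 is a quantitative form of the theorem of Meyer and Reisner (1991a) and Ball on the convexity of floating bodies; see Bobkov (2010) for the version for measures. We prove it by the monotone rearrangement familiar from proofs of the Prékopa–Leindler inequality.

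## 3 Optimal Self-training Forces Rotational Symmetry

We first define the model and the algorithm.

**Definition 3.1 (Mixture model).** Let $y$ be uniform on $\{\pm1\}$, and let $z\in\mathbb R^d$ be independent of $y$ with an even density. For $\mu\in\mathbb R^d$, put $x=y\mu+z$ and
$$\mathrm{err}_\mu(\beta)=\mathbb P\big(y\ne\operatorname{sgn}\langle\beta,x\rangle\big),\qquad \mathrm{opt}(\mu)=\min_{\beta\neq0}\mathrm{err}_\mu(\beta).$$
We call $\beta$ *optimal* if it attains this minimum.

Everything below depends on the noise only through the law of $yz$. If the density of $z$ is not even, the results can be applied to $yz$ instead.

**Definition 3.2 (Smoothed noise).** The noise is *smoothed* if $z=\zeta+\tau\gamma$, where $\tau>0$, the vector $\gamma\sim\mathcal N(0,I)$ is independent of $\zeta$, and $\mathbb Ee^{c\|\zeta\|}<\infty$ for some $c>0$.

The parameter $\tau$ may be arbitrarily small.

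**Definition 3.3 (Losses and normalizers).** A *loss* is a nonincreasing Lipschitz function $\ell:[0,\infty)\to\mathbb R$. It is *positive definite* if $\ell(|\cdot|)$ is integrable and its Fourier transform is positive almost everywhere. A *normalizer* is a $C^1$ function $N:\mathbb R^d\setminus\{0\}\to(0,\infty)$ with $N(\lambda\beta)=\lambda N(\beta)$ for all $\lambda>0$.

Every nonzero integrable convex loss is positive definite. Examples are the exponential loss $e^{-r}$, the logistic loss $\log(1+e^{-r})$ and the hinge loss. The nonconvex entropy loss of Grandvalet and Bengio (2004) is also positive definite (Appendix C).

At temperature $\sigma>0$, the self-training objective is
$$L_\mu(\beta)=\mathbb E\,\ell\!\left(\frac{|\langle\beta,x\rangle|}{\sigma N(\beta)}\right).$$
For $N=\|\cdot\|$, the algorithm of Frei et al. (2021) is stochastic gradient descent on $L_\mu$.

> **Algorithm 1 (weight-normalized self-training).** Start from a unit vector $\beta_0$. At step $j$, draw $B$ fresh unlabeled points and set $\hat y_i=\operatorname{sgn}\langle\beta_j,x_i\rangle$. Compute
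> $$\tilde\beta_{j+1}=\beta_j-\frac\eta B\sum_{i=1}^B\nabla_\beta\,\ell\!\left(\frac{\hat y_i\langle\beta,x_i\rangle}{\sigma\|\beta\|}\right)\bigg|_{\beta=\beta_j},\qquad \beta_{j+1}=\frac{\tilde\beta_{j+1}}{\|\tilde\beta_{j+1}\|}.$$

We judge self-training by the best point at which it could stop. Lower bounds on this quantity apply to every initialization.

**Definition 3.4 (Gap).** The *gap* at $\mu$ is
$$\mathrm{gap}(\mu)=\min\{\mathrm{err}_\mu(\beta):\|\beta\|=1,\ \nabla L_\mu(\beta)=0\}-\mathrm{opt}(\mu).$$

The Bayes error is at most $\mathrm{opt}(\mu)$, so the gap is also a lower bound on the excess over the Bayes error.

**Fact 3.5.** If the law of $\langle\beta,z\rangle/N(\beta)$ does not depend on $\beta$, then $\mathrm{gap}(\mu)=0$ for every $\mu$. This is the case when $z$ is elliptical with covariance $\Sigma$ and $N(\beta)$ is proportional to $\sqrt{\beta^\top\Sigma\beta}$.

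Indeed, the error is then a decreasing function of $\langle\beta,\mu\rangle/N(\beta)$, and $L_\mu$ is a differentiable function of the same ratio. A maximizer of the ratio is therefore both optimal and stationary. Our first theorem is a converse.

**Theorem 3.6.** *Let $z$ be smoothed and let $\sigma>0$. Assume one of the following:*

- *(a) $\ell$ is the exponential loss or the linear loss $\ell(r)=-r$;*
- *(b) $\ell$ is the logistic loss, and every one-dimensional marginal of $z$ is unimodal;*
- *(c) $\ell$ is positive definite, and $z$ is log-concave.*

*Then $\mathrm{gap}(\mu)>0$ for almost every $\mu\in\mathbb R^d$ in each of these cases:*

- *(i) $N=\|\cdot\|$ and $z$ is not rotationally symmetric;*
- *(ii) $N$ is any normalizer and $z$ is not elliptical.*

With Euclidean normalization, the gap thus vanishes either for every mean or for almost none. Restricting to well-separated classes does not change this, and neither does restricting to $\|\mu\|\le\sigma$.

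The guarantee of Frei et al. (2021) allows nonconvex losses and holds at all large temperatures. In that regime we need neither a shape assumption on the noise nor positive definiteness of the loss.

**Corollary 3.7.** *Let $z$ be smoothed, and let $\ell$ be a loss for which $\lim_{r\downarrow0}\ell'(r)$ exists and is negative. In cases (i) and (ii), almost every $\mu$ satisfies $\mathrm{gap}(\mu)>0$ for all sufficiently large $\sigma$.*

A positive gap also constrains the stochastic algorithm.

**Proposition 3.8.** *Let $z$ be smoothed, $\ell$ bounded, $N=\|\cdot\|$ and $0\le\varepsilon<\mathrm{gap}(\mu)$. There is a constant $C$, independent of $\beta_0$, $B$, $\eta$ and $T$, such that Algorithm 1 satisfies*
$$\frac1T\sum_{j=0}^{T-1}\mathbb P\big(\mathrm{err}_\mu(\beta_j)\le\mathrm{opt}(\mu)+\varepsilon\big)\le C\Big(\eta+\frac1{\eta T}\Big).$$

Theorem 3.6 needs some hypothesis on the noise. Without a Gaussian component, the gap can vanish on an open set of means for noise that is not rotationally symmetric (Appendix C). With heavy tails, there are non-elliptical examples: independent symmetric $s$-stable coordinates, $1<s<2$, satisfy Fact 3.5 with the $\ell^s$ norm.

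## 4 Nearly Optimal Self-training Forces Near Symmetry in Every Dimension

Theorem 3.6 does not say how large the gap is. We now bound its worst case over $\mu$ from both sides. No Gaussian component is assumed in this section.

**Definition 4.1.** The noise is *$\kappa$-conditioned* if its density is $e^{-\Phi}$ for an even $C^2$ function $\Phi$ with $\kappa^{-1}I\preceq\nabla^2\Phi\preceq\kappa I$. Its *asphericity* is
$$\alpha=\sup_{\|u\|=\|v\|=1}W_1\big(\langle u,z\rangle^2,\langle v,z\rangle^2\big),$$
where $W_1$ is the Wasserstein distance between the two laws.

The asphericity vanishes exactly when $z$ is rotationally symmetric. For $\mathcal N(0,\Sigma)$ it equals $\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)$.

**Theorem 4.2.** *Let $z$ be $\kappa$-conditioned with asphericity $\alpha>0$. Let $N=\|\cdot\|$, and let $\ell$ be the logistic or exponential loss. There are constants $c,C>0$, depending only on $\kappa$ and $\sigma$, such that*
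$$\frac{c\,\alpha^2}{\log(2+1/\alpha)}\ \le\ \sup_{\mu\in\mathbb R^d}\mathrm{gap}(\mu)\ \le\ C\alpha^{1/3}.$$

The lower bound is sharp up to the logarithm.

**Proposition 4.3.** *Take $d=2$ and $\sigma=1$ in Theorem 4.2. There is an absolute constant $C$ and a family of isotropic $2$-conditioned laws, with arbitrarily small $\alpha>0$, for which $\sup_\mu\mathrm{gap}(\mu)\le C\alpha^2$.*

As an example of Theorem 4.2, let $z$ have independent coordinates drawn from a fixed non-Gaussian $\kappa$-conditioned law of variance one. This noise is isotropic and log-concave. Its asphericity is at least $W_1\big(z_1^2,(z_1+z_2)^2/2\big)$. That distance is positive, since otherwise $z_1$ and $(z_1+z_2)/\sqrt2$ would have the same law, which the central limit theorem would force to be Gaussian. The worst-case gap is therefore bounded below by the same positive constant in every dimension.

## 5 Proof of Main Results

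Dividing $z$ and $\mu$ by $\sigma$ lets us assume $\sigma=1$. This changes $\kappa$ and $\alpha$ by factors depending only on $\sigma$. Put $k(t)=\ell(|t|)$.

We fix a classifier and vary the mean. For $\beta\ne0$, let $p_\beta$ be the density of $\langle\beta,z\rangle$, and define
$$G_\beta(t)=\mathbb P(\langle\beta,z\rangle>t),\qquad m_\beta(t)=\mathbb E[z\mid\langle\beta,z\rangle=t].$$
When $N(\beta)=1$, also define
$$D_\beta=-k'*p_\beta,\qquad g_\beta(t)=p_\beta(t)\big(m_\beta(t)-t\,\nabla N(\beta)\big).$$
The vector-valued function $g_\beta$ is odd and integrable. It measures how far the centroids $m_\beta(t)$ are from the line spanned by $\nabla N(\beta)$.

**Lemma 5.1.** *Let $z$ be smoothed or $\kappa$-conditioned. Then $p_\beta(t)>0$, the functions $p_\beta(t)$, $G_\beta(t)$ and $m_\beta(t)$ are $C^2$ in $(\beta,t)$, and $\nabla_\beta G_\beta(t)=p_\beta(t)m_\beta(t)$. Moreover:*

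*(a) If $\beta$ is optimal for $\mu$, then $\mu=m_\beta(\langle\beta,\mu\rangle)$.*

*(b) If $N(\beta)=1$ and $\mu=m_\beta(t)$, then $\nabla L_\mu(\beta)$ equals*
$$R_\beta(t):=-\frac{D_\beta(t)}{p_\beta(t)}\,g_\beta(t)-(k'*g_\beta)(t).\tag{1}$$

*(c) If $z$ is smoothed, then $p_\beta$, $g_\beta$ and their convolutions with $k$ and $k'$ are real analytic in $t$.*

The two terms of (1) correspond to the displacement of the optimal classifier and the displacement of the stationary point. We must show that they cannot cancel. The next lemma is the main tool.

**Lemma 5.2.** *Let $\ell$ be the logistic or exponential loss, and let $\omega(t)=1-e^{-2t}$. Every odd $g\in L^1(\mathbb R)$ satisfies*
$$\int_0^\infty\omega(t)\,g(t)\,(k'*g)(t)\,dt\ge0.$$

To apply it, write $\psi=-\ell'$ and note that
$$D_\beta(t)=\int_0^\infty\psi(r)\,[p_\beta(t-r)-p_\beta(t+r)]\,dr.\tag{2}$$
If $p_\beta$ is unimodal and $t>0$, the bracket is nonnegative and has integral $\int_{-t}^tp_\beta>0$. Both losses have $\psi>0$, so $D_\beta(t)>0$. Now expand the squared norm of (1) and apply Lemma 5.2 to each coordinate of the cross term. This gives
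$$\int_0^\infty\omega\,\frac{p_\beta}{D_\beta}\,\|R_\beta\|^2\,dt\ \ge\ \int_0^\infty\omega\,\frac{D_\beta}{p_\beta}\,\|g_\beta\|^2\,dt.\tag{3}$$
Inequality (3) proves the following lemma under hypothesis (b). The other hypotheses are treated in Appendix A.

**Lemma 5.3.** *Let $z$ be smoothed and assume (a), (b) or (c) of Theorem 3.6. If $N(\beta)=1$ and $R_\beta\equiv0$, then $g_\beta\equiv0$.*

**Proof of Theorem 3.6.** Suppose that $\{\mu:\mathrm{gap}(\mu)=0\}$ is not a null set. The level set $\mathcal S=\{N=1\}$ is a $C^1$ radial graph over the sphere. Define the closed set
$$\mathcal Z=\{(\beta,t)\in\mathcal S\times\mathbb R:R_\beta(t)=0\}.$$
By Lemma 5.1(a) and (b), every $\mu$ with zero gap is the image of a point of $\mathcal Z$ under the map $(\beta,t)\mapsto m_\beta(t)$. This is a $C^1$ map between $d$-dimensional manifolds, so it sends null sets to null sets. Hence $\mathcal Z$ has positive measure.

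By Fubini's theorem, there is a set $\mathcal A\subset\mathcal S$ of positive surface measure such that, for each $\beta\in\mathcal A$, the zeros of $R_\beta$ have positive measure. The function $R_\beta$ is real analytic by Lemma 5.1(c), so it vanishes identically. Lemma 5.3 then gives
$$\mathbb E[z\mid\langle\beta,z\rangle]=\langle\beta,z\rangle\,\nabla N(\beta)\qquad(\beta\in\mathcal A).\tag{4}$$

Let $\Sigma\succ0$ be the covariance of $z$, and let $\chi$ be its characteristic function. This function is real because $z$ is symmetric, and analytic because $z$ has an exponential moment. By (4), for $\beta\in\mathcal A$ and $\lambda>0$, both
$$\Sigma\beta=\mathbb E[z\langle\beta,z\rangle]\qquad\text{and}\qquad\nabla\chi(\lambda\beta)=i\,\mathbb E[z\,e^{i\lambda\langle\beta,z\rangle}]$$
are multiples of $\nabla N(\beta)$. The analytic functions
$$(\Sigma\xi)_j\,\partial_l\chi(\xi)-(\Sigma\xi)_l\,\partial_j\chi(\xi)$$
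therefore vanish on a cone of positive measure, and hence everywhere. So $\nabla\chi$ is normal to every ellipsoid $\{\xi^\top\Sigma\xi=r\}$. These ellipsoids are connected, so $\chi$ is constant on each of them and $z$ is elliptical. This proves (ii).

If $N=\|\cdot\|$, then $\nabla N(\beta)=\beta$ on $\mathcal S$, so every $\beta\in\mathcal A$ is an eigenvector of $\Sigma$. Since $\mathcal A$ has positive measure, $\Sigma$ is a multiple of $I$. Thus $z$ is rotationally symmetric, which proves (i). ∎

For Theorem 4.2, we need a small gap to make $R_u$ small. From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

**Lemma 5.4.** *In the setting of Theorem 4.2 with $\sigma=1$, let $u,v$ be unit vectors, let $t>0$, and put $\mu=m_u(t)$. Then:*

*(a) $p_u(t)\lesssim e^{-t^2/(2\kappa)}$ and $D_u(t)\gtrsim\omega(t)e^{-t}$.*

*(b) $\mathrm{err}_\mu(v)-\mathrm{err}_\mu(u)\gtrsim t\,p_u(t)\,\|v-u\|^2$.*

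*(c) If $\nabla L_\mu(v)=0$, then $\|\nabla L_\mu(u)\|\lesssim(1+t)^2e^{-t}\|v-u\|$.*

**Proof of Theorem 4.2, lower bound.** Let $\varepsilon=\sup_\mu\mathrm{gap}(\mu)\le1$. Fix a unit vector $u$ and $t>0$, and put $\mu=m_u(t)$. Some stationary unit vector $v$ satisfies $\mathrm{err}_\mu(v)-\mathrm{err}_\mu(u)\le\varepsilon$. By Lemma 5.4(a) and (b),
$$p_u(t)\|v-u\|^2\lesssim\min(1,\varepsilon/t).$$
Lemma 5.4(c) turns this into
$$p_u(t)\|R_u(t)\|^2\lesssim(1+t)^4e^{-2t}\min(1,\varepsilon/t).$$
The density $p_u$ is even and log-concave, so (3) applies. Using the lower bound on $D_u$ on both sides of (3), we get
$$\int_0^\infty\frac{\omega^2e^{-t}}{p_u}\|g_u\|^2dt\lesssim\int_0^\infty(1+t)^4e^{-t}\min(1,\varepsilon/t)\,dt\lesssim\varepsilon\log(e/\varepsilon).$$
The last expression is read as $0$ if $\varepsilon=0$. Since $\int_0^\infty t^2\omega^{-2}e^tp_u\,dt\lesssim1$, the Cauchy–Schwarz inequality yields
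$$\Big(\int_0^\infty t\,\|g_u(t)\|\,dt\Big)^2\lesssim\varepsilon\log(e/\varepsilon).\tag{5}$$

Along a unit-speed great circle $u(\theta)$ we have $\dot u\perp u$. Lemma 5.1 therefore gives $\partial_\theta G_{u(\theta)}(t)=\langle g_{u(\theta)}(t),\dot u(\theta)\rangle$. On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence, for any unit vectors $u,u'$,
$$W_1\big(\langle u,z\rangle^2,\langle u',z\rangle^2\big)=4\int_0^\infty t\,|G_u-G_{u'}|\,dt\le4\pi\sup_{\|w\|=1}\int_0^\infty t\,\|g_w\|\,dt.\tag{6}$$
Combining (5) and (6) gives $\alpha^2\lesssim\varepsilon\log(e/\varepsilon)$. In particular $\alpha^2\lesssim\sqrt\varepsilon$, so $\log(e/\varepsilon)\lesssim\log(2+1/\alpha)$. The lower bound follows. ∎

The upper bound is proved in Appendix B.3.

## 6 Conclusion

For the noise classes and losses considered here, rotational symmetry is necessary as well as sufficient for an optimal linear classifier to be a stationary point of self-training on a non-null set of means. A different weight normalization can undo a linear change of coordinates and nothing more. For well-conditioned noise, approximate optimality and approximate symmetry are polynomially equivalent, uniformly in the dimension.

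We do not know whether unimodality can be removed from Theorem 3.6(b), and we do not claim that the exponent $1/3$ is sharp. Our normalizers do not depend on $\mu$, so batch normalization is not covered. Finally, Theorem 4.2 concerns the worst mean. The near-linearity of typical projections (Hall and Li, 1993) suggests that the gap at a typical mean is small in high dimension, and its order would be worth determining.

## A Proofs from Section 3

### A.1 Proof of Lemma 5.1

In both noise classes, the density $\rho$ of $z$ is positive and $C^2$. It is $O(e^{-c\|z\|})$ for some $c>0$, and so are its derivatives up to order two. Near a vector $\beta=(\beta_1,\beta')$ with, say, $\beta_1\neq0$,
$$p_\beta(t)=|\beta_1|^{-1}\int_{\mathbb R^{d-1}}\rho\Big(\frac{t-\langle\beta',w\rangle}{\beta_1},\,w\Big)dw.$$
The same formula with $z\rho(z)$ in place of $\rho$ gives $p_\beta m_\beta$. Both functions are thus $C^2$ in $(\beta,t)$. They and their derivatives decay exponentially in $t$, locally uniformly in $\beta$. The asserted regularity follows, and $(k*p_\beta)(t)$ is $C^2$ as well. In particular $L_\mu$ is $C^1$, and it is $C^2$ when $N=\|\cdot\|$.

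Let $f'$ be smooth and compactly supported. Differentiating $\mathbb Ef(\langle\beta,z\rangle)=f(-\infty)+\int f'G_\beta$ in $\beta$ gives $\int f'p_\beta m_\beta=\int f'\nabla_\beta G_\beta$. Hence $\nabla_\beta G_\beta=p_\beta m_\beta$.

(a) The vector $yx$ has the law of $\mu-z$. So $\mathrm{err}_\mu(\beta)=G_\beta(t)$ with $t=\langle\beta,\mu\rangle$. Its gradient is $p_\beta(t)(m_\beta(t)-\mu)$, which vanishes at an optimum.

(b) Put $Z=\langle\beta,z\rangle$ and $n=\nabla N(\beta)$, and note that $\langle\beta,m_\beta(t)\rangle=t$. Differentiating $L_\mu(\beta)=\mathbb Ek(\langle\beta,\mu-z\rangle/N(\beta))$ gives
$$\nabla L_\mu(\beta)=\mathbb E\big[k'(t-Z)\{(\mu-tn)-(z-Zn)\}\big]=-D_\beta(t)(\mu-tn)-(k'*g_\beta)(t).$$
Substituting $\mu-tn=g_\beta(t)/p_\beta(t)$ gives (1).

(c) Let $\varphi$ be the density of $\mathcal N(0,\tau^2\|\beta\|^2)$, and let $U=t-\langle\beta,\zeta\rangle$. Conditioning on $\zeta$ gives
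$$p_\beta(t)=\mathbb E\varphi(U),\qquad p_\beta(t)m_\beta(t)=\mathbb E\big[(\zeta+U\beta/\|\beta\|^2)\,\varphi(U)\big].$$
These are entire functions of $t$ that decay exponentially on every horizontal strip. Their convolutions with functions of at most linear growth are also entire. ∎

### A.2 Proof of Lemma 5.2

Since $g$ is odd, for $t>0$ we have
$$(k'*g)(t)=\int_0^\infty\big[\psi(t+s)-\operatorname{sgn}(t-s)\,\psi(|t-s|)\big]g(s)\,ds.$$
Symmetrize in $s$ and $t$, using that $\omega$ is increasing. Twice the integral in the lemma equals $\int_0^\infty\!\int_0^\infty M(t,s)g(t)g(s)\,ds\,dt$, where
$$M(t,s)=\psi(t+s)\,(\omega(t)+\omega(s))-\psi(|t-s|)\,|\omega(t)-\omega(s)|.$$
This kernel is bounded and continuous, so it suffices to show that it is PSD. Put $a=e^{-t}$ and $b=e^{-s}$. In the computations we take $a\le b$.

*Exponential loss.* Here
$$M=ab(2-a^2-b^2)-\frac ab(b^2-a^2)=ab(1-a^2)(1-b^2)+a^3b^3\min(a^{-4}-1,\,b^{-4}-1).$$
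The first term is PSD of rank one. The second is PSD because $\min$ is the covariance kernel of Brownian motion.

*Logistic loss.* Here
$$M=\frac{ab(2-a^2-b^2)}{1+ab}-a(b-a)=(1-a^2)(1-b^2)\Big[\frac{a^2}{1-a^2}+\frac{ab}{1+ab}\Big].$$
Let $X=a^2/(1-a^2)$ and $Y=b^2/(1-b^2)$. Then $\frac{ab}{1+ab}=\frac{ab}{1-a^2b^2}-\frac{XY}{1+X+Y}$, so the last bracket equals
$$\frac{ab}{1-a^2b^2}+XY\Big(\frac1{X+Y}-\frac1{1+X+Y}\Big)+\Big(\min(X,Y)-\frac{XY}{X+Y}\Big).$$
The first term is $\sum_{j\ge0}(ab)^{2j+1}$, and the second is $XY\int_0^\infty e^{-rX}e^{-rY}(1-e^{-r})\,dr$. Both are PSD.

The third term is $\sqrt{XY}\,f(\log X-\log Y)$, where
$$f(w)=e^{-|w|/2}-\frac1{2\cosh(w/2)},\qquad \hat f(\lambda)=\frac1{\frac14+\lambda^2}-\frac{\pi}{\cosh\pi\lambda}.$$
We have $\cosh\pi\lambda\ge1+\pi^2\lambda^2/2>\pi(\frac14+\lambda^2)$. Hence $\hat f>0$, and the third term is PSD too. ∎

### A.3 Proof of Lemma 5.3

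Write $p=p_\beta$ and $D=D_\beta$, and let $g$ be one coordinate of $g_\beta$. The function $h=k*g$ is odd, and $R_\beta\equiv0$ means that
$$p\,h'=-Dg.\tag{7}$$

*Linear loss.* Here $D(t)=\int_{-t}^tp>0$ for $t>0$, and $h'(t)=2\int_t^\infty g$. Therefore
$$-\int_0^\infty\frac Dp\,g^2=\int_0^\infty gh'=\Big(\int_0^\infty g\Big)^2\ge0,$$
which forces $g=0$.

*Exponential loss.* Let $H=k*p$, so that $H'=-D$. Since $k''=k-2\delta_0$, we have $H''=H-2p$ and $h''=h-2g$. The Wronskian $J=h'H-hH'$ is bounded and tends to $0$ at infinity. It satisfies $J'=2(ph-gH)$, so (7) gives
$$DJ'=2pJ.$$

As $H>0$ and $H\to0$, there is a maximal open interval on which $D>0$. Let $t_1$ be its right endpoint. For $t_0$ and $t$ in this interval,
$$J(t)=J(t_0)\exp\int_{t_0}^t\frac{2p}D.$$
If $t_1=\infty$, then $J\to0$ forces $J(t_0)=0$. If $t_1<\infty$, then $D(t)=O(t_1-t)$ and the integral diverges at $t_1$, so boundedness of $J$ forces $J(t_0)=0$.

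Thus $h/H$ is constant on an interval, and by analyticity it is constant on $\mathbb R$. It is odd, so $h=0$. Finally $2g=h-h''=0$.

*Positive definite loss and log-concave noise.* The density $p$ is even, log-concave and analytic, so it is strictly decreasing on $(0,\infty)$. By (2), the function $V=D/p$ is positive there. For $r>0$, log-concavity makes $p(t-r)/p(t)$ nondecreasing in $t$ and $p(t+r)/p(t)$ nonincreasing in $t$. Hence $V$ is nondecreasing.

Equation (7) reads $h'=-Vg$. For $0<a<b$, integration by parts gives
$$\int_a^bgh=-\int_a^b\frac{(h^2)'}{2V}=\frac{h(a)^2}{2V(a)}-\frac{h(b)^2}{2V(b)}-\int_a^b\frac{h^2V'}{2V^2}\le\frac{h(a)^2}{2V(a)}.$$
Since $h(0)=0$, we have $|h(a)|\le V(a)\int_0^a|g|$. The right side therefore tends to $0$ with $a$. As $gh$ is even, it follows that $\int_{\mathbb R}g\,(k*g)\le0$. By Plancherel's theorem, $\int\hat k\,|\hat g|^2\le0$. Since $\hat k>0$ almost everywhere, $g=0$. ∎

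### A.4 Proof of Corollary 3.7

Let $L^{\rm lin}_\mu$ be the objective for the linear loss at temperature $1$. By Theorem 3.6(a), for almost every $\mu$ its gradient has no zero on the compact set of optimal unit vectors. For the given loss,
$$\sigma\nabla L_\mu(\beta)=\mathbb E\Big[\ell'\Big(\frac{|\langle\beta,x\rangle|}{\sigma N(\beta)}\Big)\,\nabla_\beta\frac{|\langle\beta,x\rangle|}{N(\beta)}\Big].$$
On the unit sphere, $|\langle\beta,x\rangle|/N(\beta)$ and its gradient are $O(\|x\|)$ uniformly in $\beta$. By dominated convergence, $\sigma\nabla L_\mu\to|\ell'(0+)|\,\nabla L_\mu^{\rm lin}$ uniformly as $\sigma\to\infty$. So no optimal classifier is stationary once $\sigma$ is large. ∎

### A.5 Proof of Proposition 3.8

We use the standard descent argument for nonconvex stochastic gradient methods (Ghadimi and Lan, 2013). The batch gradient is unbiased and orthogonal to $\beta_j$. Its second moment is at most $\sigma^{-2}\|\ell'\|_\infty^2\,\mathbb E\|x\|^2$.

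The objective is $C^2$ and homogeneous of degree zero, so its Hessian is bounded on $\{\|\beta\|\ge1\}$. By orthogonality, the segment from $\beta_j$ to $\tilde\beta_{j+1}$ lies in this set. Hence
$$\mathbb EL_\mu(\beta_{j+1})=\mathbb EL_\mu(\tilde\beta_{j+1})\le\mathbb EL_\mu(\beta_j)-\eta\,\mathbb E\|\nabla L_\mu(\beta_j)\|^2+C_1\eta^2.$$
Summing over $j$ gives
$$\frac1T\sum_{j<T}\mathbb E\|\nabla L_\mu(\beta_j)\|^2\le\frac{2\|\ell\|_\infty}{\eta T}+C_1\eta.$$
The unit vectors with error at most $\mathrm{opt}(\mu)+\varepsilon$ form a compact set that contains no stationary point. The gradient norm is bounded away from zero on this set, so Markov's inequality finishes the proof. The same argument applies to $\kappa$-conditioned noise. ∎

## B Proofs from Section 4

We begin with some standard properties of $\kappa$-conditioned laws. Their marginals on subspaces are $\kappa$-conditioned. The lower Hessian bound follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The upper bound holds because the marginal potential has Hessian $\mathbb E[\nabla_s^2\Phi\mid s]-\mathrm{Cov}(\nabla_s\Phi\mid s)$. Every one- or two-dimensional marginal density $\rho$ therefore satisfies
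$$e^{-\kappa\|w\|^2/2}\lesssim\rho(w)\lesssim e^{-\|w\|^2/(2\kappa)}.\tag{8}$$

For a unit vector $u$ and $0\le s\le s'$, we also have
$$e^{-\kappa(s'^2-s^2)/2}\le p_u(s')/p_u(s)\le e^{-(s'^2-s^2)/(2\kappa)}.\tag{9}$$
Integrating in $s'$ shows that $p_u(t)/G_u(t)\asymp1+t$ for $t\ge0$. Integrating this in $t$ gives $\log\frac1{2G_u(t)}\asymp t+t^2$. Consequently, for unit vectors $u,v$ and $t>0$,
$$G_v(t')=G_u(t)\quad\Longrightarrow\quad t'\asymp t\ \text{ and }\ p_v(t')\asymp p_u(t).\tag{10}$$

### B.1 Curvature of quantiles

**Lemma B.1.** *Let $z$ be $\kappa$-conditioned, let $0<\delta<1/2$, and define $q(\beta)>0$ by $G_\beta(q(\beta))=\delta$. Then $q$ is even, homogeneous of degree one and $C^2$ away from $0$, with $\nabla q(\beta)=m_\beta(q(\beta))$. For orthonormal vectors $u,v$,*
$$v^\top\nabla^2q(u)\,v\ge q(u)/\kappa^2.$$

*Proof.* Everything except the inequality follows from symmetry, Lemma 5.1 and the implicit function theorem.

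In this proof, let $\rho(s,w)=e^{-\Phi(s,w)}$ be the density of $(\langle u,z\rangle,\langle v,z\rangle)$. Put $Q(a)=q(u+av)$, $t=Q(0)$ and $m=Q'(0)$. Differentiating the identity $\int\int_{Q(a)-aw}^\infty\rho\,ds\,dw=\delta$ once and twice at $a=0$ gives
$$\int(w-m)\,\rho(t,w)\,dw=0,\qquad p_u(t)\,Q''(0)=\int(w-m)^2\,\Phi_s(t,w)\,\rho(t,w)\,dw.$$

We first reduce to $m=0$ by replacing $\Phi(s,w)$ with $\Phi(s,w+ms/t)$. The new potential is even, $\Phi-s^2/(2\kappa)$ is still convex, and $\Phi_{ww}\le\kappa$ still holds. The shear adds a multiple of $\Phi_w$ to $\Phi_s$. This contributes nothing, because $\int w^2\Phi_w\rho\,dw=2\int w\rho\,dw=0$ on the line $s=t$. By evenness, $p_u(t)Q''(0)=I_++I_-$, where
$$I_\pm=\pm\int_0^\infty w^2\,\Phi_s(\pm t,w)\,\rho(\pm t,w)\,dw.$$

The measures $\nu_\pm(dw)=w\,\rho(\pm t,w)\,dw$ on $(0,\infty)$ have equal mass, because $\int w\,\rho(t,w)\,dw=0$. Let $S$ be the increasing map that carries $\nu_+$ to $\nu_-$, so that
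$$w\,\rho(t,w)=S(w)S'(w)\,\rho(-t,S(w)).$$
Both measures give mass of order $w^2$ to $(0,w)$ as $w\to0$, and both have tails $e^{-\Theta(w^2)}$. Hence $S(w)/w$ is bounded above and below. This justifies the integrations that follow.

Convexity of $\Phi-s^2/(2\kappa)$, applied between $(t,w)$ and $(-t,S(w))$, gives
$$2t\,\Phi_s(t,w)\ge\log\frac w{SS'}+(S-w)\,\Phi_w(t,w)+\frac{2t^2}\kappa.$$
Multiply by $w$ and integrate against $\nu_+$. Integration by parts shows that
$$\int w(S-w)\,\Phi_w(t,w)\,d\nu_+=\int(2S+wS'-3w)\,d\nu_+.$$
Using $S'-\log S'\ge1$, we obtain
$$2tI_+\ge\int\Big[w\log\frac wS+2(S-w)+\frac{2t^2}\kappa w\Big]d\nu_+.$$
The same argument, started from the line $s=-t$ with the map $S^{-1}$, gives
$$2tI_-\ge\int\Big[S\log\frac Sw+2(w-S)+\frac{2t^2}\kappa S\Big]d\nu_+.$$
Add the two bounds and use $(w-S)\log(w/S)\ge0$:
$$p_u(t)\,Q''(0)\ge\frac t\kappa\int(w+S)\,d\nu_+=\frac t\kappa\int_{\mathbb R}w^2\rho(t,w)\,dw\ge\frac{t\,p_u(t)}{\kappa^2}.$$
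The last step is the Cramér–Rao bound: a density on $\mathbb R$ whose potential has second derivative at most $\kappa$ has variance at least $1/\kappa$. ∎

### B.2 Proof of Lemma 5.4

(a) The bound on $p_u$ is (8). By (9), $p_u(t+r)\le e^{-2tr/\kappa}p_u(t-r)$ for $r\ge0$. Restrict the integral in (2) to $r\in[t+1,t+2]$. On this range,
$$\psi(r)\gtrsim e^{-t},\qquad p_u(t-r)\gtrsim1,\qquad 1-e^{-2tr/\kappa}\gtrsim\omega(t).$$
Multiplying these bounds proves the claim.

(b) Apply Lemma B.1 with $\delta=G_u(t)$, so that $q(u)=t$ and $\mu=\nabla q(u)$. By (10), $q\asymp t$ on the unit sphere. Hence $q-ct\|\cdot\|$ is convex for some $c=c(\kappa)>0$. Its tangent inequality at $u$ reads
$$q(v)-\langle v,\mu\rangle\ge ct\,(1-\langle u,v\rangle)=\tfrac12ct\,\|v-u\|^2.$$
Applying this to $\pm v$ shows that $|\langle v,\mu\rangle|\le q(v)$. In particular,
$$\|\mu\|\lesssim t.\tag{11}$$
Since $p_v$ is even and unimodal,
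$$\mathrm{err}_\mu(v)-\mathrm{err}_\mu(u)=\int_{\langle v,\mu\rangle}^{q(v)}p_v\ \ge\ p_v(q(v))\,\big(q(v)-\langle v,\mu\rangle\big).$$
By (10), $p_v(q(v))\asymp p_u(t)$, which proves (b).

(c) Let $F(\beta)=\mathbb Ek(\langle\beta,\mu-z\rangle)$. On the unit sphere, $\nabla L_\mu(\beta)=(I-\beta\beta^\top)\nabla F(\beta)$. For unit vectors $\beta,w$, put $r=\langle\beta,\mu\rangle$, $Z=\langle\beta,z\rangle$ and $Y=\langle w,\mu-z\rangle$. Since $k''=\ell''(|\cdot|)+2\ell'(0)\delta_0$,
$$\partial_wF=\mathbb E[k'(r-Z)Y],\qquad \partial_w^2F=\mathbb E[\ell''(|r-Z|)Y^2]+2\ell'(0)\,p_\beta(r)\,\mathbb E[Y^2\mid Z=r].$$
Both losses satisfy $|\ell'(s)|,|\ell''(s)|\le e^{-s}$, and $e^{-|r-Z|}\le e^{-r}e^Z$. Thus (8) and (11) give
$$\|\nabla F(\beta)\|\lesssim(1+t)e^{-r},\qquad\|\nabla^2F(\beta)\|_{\rm op}\lesssim(1+t)^2e^{-r}.$$

If $\|v-u\|\ge1/(1+t)$, the first bound at $\beta=u$ proves (c). Otherwise (11) gives $r\ge t-O(1)$ on the short arc from $u$ to $v$. On this arc, $\nabla L_\mu$ is then Lipschitz with constant $\lesssim(1+t)^2e^{-t}$. Since it vanishes at $v$, (c) follows. ∎

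### B.3 Proof of Theorem 4.2, upper bound

For unit vectors $u,v$, the function $f=G_u-G_v$ is odd and $O(1)$-Lipschitz. By the identity in (6), $\int_0^\infty t|f|\le\alpha/4$. Splitting the integral of $|f|$ at $\alpha^{1/3}$ gives $\|f\|_1\lesssim\alpha^{2/3}$. The Lipschitz bound then gives $\|f\|_\infty\lesssim\alpha^{1/3}$. Writing $H_u=k*p_u$, we also have
$$\|H_u-H_v\|_\infty=\|k'*f\|_\infty\lesssim\alpha^{2/3}.$$

Let $r=\|\mu\|>0$. Choose a unit global minimizer $u$ of $L_\mu$ with $t=\langle u,\mu\rangle\ge0$. Comparing it with $\mu/r$ gives
$$\int_t^rD_u=H_u(t)-H_u(r)\le H_{\mu/r}(r)-H_u(r)\lesssim\alpha^{2/3}.$$
Lemma 5.4(a) implies $D_u(s)\gtrsim s\,p_u(s)$. Splitting at $\alpha^{1/3}$ again, we get $\int_t^rp_u\lesssim\alpha^{1/3}$. Hence
$$\mathrm{err}_\mu(u)=G_u(t)\le G_u(r)+O(\alpha^{1/3}).$$
Every unit vector $v$ has $\mathrm{err}_\mu(v)\ge G_v(r)\ge G_u(r)-O(\alpha^{1/3})$. Since $u$ is stationary, $\mathrm{gap}(\mu)\lesssim\alpha^{1/3}$. ∎

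### B.4 Proof of Proposition 4.3

In polar coordinates $(\varrho,\vartheta)$, add $a\,b(\varrho)\cos4\vartheta$ to the standard Gaussian density, where $b\ne0$ is smooth and compactly supported in $(1,2)$. For small $a>0$, the result is an isotropic $2$-conditioned density. Its marginal in the direction of angle $\theta$ is
$$p_\theta(t)=\varphi(t)+a\cos(4\theta)f(t).$$
Here $\varphi$ is the standard normal density, and $f$ is smooth, even and compactly supported, with integral zero. It depends linearly on $b$ and is nonzero by the Cramér–Wold theorem. Choose $b$ to satisfy the single linear constraint $\int kf=0$.

Put $A_1(t)=\int_t^\infty f$ and $A_2=k*f$. By (6), $\alpha=8a\int_0^\infty t|A_1|$, which is a positive multiple of $a$. The function $A_1$ is odd and compactly supported. The function $A_2$ is smooth, even and $O(e^{-|t|})$, and $A_2(0)=0$. Together with (8) and Lemma 5.4(a), these facts give
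$$|A_1(t)|\le Ct\,p_\theta(t),\qquad|A_2(t)|\le Ct\,D_\theta(t)\qquad(t>0).$$

Let $\mu\neq0$ have angle $\theta_0$. For $|\theta-\theta_0|<\pi/2$, put $t=\|\mu\|\cos(\theta-\theta_0)$. Differentiating in $\theta$, we find, uniformly in $\mu$,
$$\partial_\theta\,\mathrm{err}_\mu=t\,p_\theta(t)\,[\tan(\theta-\theta_0)+O(a)],\qquad\partial_\theta L_\mu=t\,D_\theta(t)\,[\tan(\theta-\theta_0)+O(a)].$$
So $L_\mu$ has a stationary point within $O(a)$ of $\theta_0$. Every optimal classifier has $t>0$, and so also lies within $O(a)$ of $\theta_0$. On this interval $\partial_\theta\,\mathrm{err}_\mu=O(a)$, because $t\,p_\theta(t)$ is bounded. Therefore $\mathrm{gap}(\mu)=O(a^2)$. ∎

## C Remaining Proofs

**Positive definite losses.** A nonzero integrable convex loss can be written as $\ell(t)=\int_{(0,\infty)}(r-t)_+\,d\ell'(r)$, where $d\ell'$ is a nonzero positive measure. The Fourier transform of $\ell(|\cdot|)$ is then $2\xi^{-2}\int(1-\cos r\xi)\,d\ell'(r)$. This is positive outside a countable set.

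For the entropy loss, $k(t)$ is the binary entropy of $1/(1+e^{-t})$. Then $k'(t)=-t\lambda(t)$, where $\lambda$ is the logistic density. Since $\hat\lambda(\xi)=\pi\xi/\sinh\pi\xi$, we get $\hat k(\xi)=-\hat\lambda'(\xi)/\xi>0$ for $\xi\ne0$.

**The Gaussian component in Theorem 3.6 cannot be dropped.** Take the exponential loss, $\sigma=1$ and $N=\|\cdot\|$. Let $b$ be smooth, even and non-radial, supported in the unit ball, with $\int b=0$. Add a small multiple of $(\Delta-1)b$ to the standard Gaussian density. The resulting law is log-concave and is not rotationally symmetric.

For a unit vector $u$ and $t\ge1$, the tail $G_u(t)$ is unchanged. So is $(k*p_u)(t)$, because
$$\int e^{\langle u,z\rangle}(\Delta-1)b(z)\,dz=0.$$
If $\|\mu\|>1$, the objective therefore agrees with the Gaussian one near $\mu/\|\mu\|$, so this direction is stationary. It is also optimal: classifiers with $\langle u,\mu\rangle\ge1$ have their Gaussian error, and the others have error at least $G_u(1)$. Hence $\mathrm{gap}(\mu)=0$ whenever $\|\mu\|>1$.
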